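# Safe Non-Stationary Contextual Pricing at Every Noise Level: Minimax Rates and the Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices products from their features, sees only whether each one sells, and must keep its policy in a safe set while the market drifts. For known strictly log-concave noise, Baby, Xu & Wang (2023) bound the dynamic regret by $\tilde O(d^3(T^{1/3}C_T^{2/3}\vee1))$, where $T$ is the horizon, $d$ the dimension and $C_T$ the total variation. They leave the minimax rate open, and their constant grows exponentially as the noise shrinks. Given $C_T$, we obtain a safe algorithm with regret
$$O\Big(\big(d+\min\{(T/\tau)^{1/3}C_T^{2/3},\ \sqrt{TC_T}\}\big)\log T\Big)$$
and an absolute constant. Here $\tau$ is an explicit noise scale, of order $\sigma/\sqrt{\log(1/\sigma)}$ for Gaussian noise with small standard deviation $\sigma$. Smoothness and strict log-concavity are not needed. A lower bound matches in all four parameters, up to the factor $\log T$, for a class that includes all small Gaussian, logistic and uniform noise. When $C_T$ is unknown, the Gaussian rate is attained up to logarithms and an additive $\min\{1/\tau,\sqrt T\}$. This term is of lower order when $C_T\ge1$, and we prove that it is necessary when $\tau$ is polynomially smaller than $T^{-1/3}$.

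## 1 Introduction

In contextual pricing, a seller learns from purchase decisions what customers will pay for the features of a product. We study the drifting, constrained model of Baby, Xu & Wang (2023).

> **Safe contextual pricing.** For $t=1,\dots,T$:
> 1. The seller sees a feature $x_t\in\mathbb R^d$ and a convex safe set $\mathcal D_t$.
> 2. The customer has a hidden value $y_t=x_t^\top\theta_t^*+N_t$, where the law of $N_t$ is known.
> 3. The seller picks $\hat\theta_t\in\mathcal D_t$ and posts the price $v_t$ that would be optimal if $\hat\theta_t$ were correct.
> 4. The seller learns whether $v_t\le y_t$, and earns $v_t$ if so.

**Noise and Dynamic Regret.** Dynamic regret is the revenue lost against an oracle that knows every $\theta_t^*$. The main pricing theorem of Baby et al. (2023, Theorem 3.6) controls it through the log-likelihood, whose worst-case curvature is tiny when the noise is small. Their Remark 3.9 records the resulting exponential dependence on $1/\sigma$. Some deterioration must occur, because without noise the rate is $\sqrt{TC_T}$ rather than $T^{1/3}C_T^{2/3}$. We determine how much.

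**Adaptation.** For a fixed noise law, not knowing $C_T$ costs at most logarithmic factors. This fails for small noise. Optimal prices are then rarely rejected, so a rise in valuations is hard to notice without paying for experiments.

### 1.1 Summary of Contributions

Let $\tau$ be the noise scale of Section 2.3. With the convention $\mathcal R_T=\sqrt{TC_T}$ when $\tau=0$, put
$$\mathcal R_T=\min\{(T/\tau)^{1/3}C_T^{2/3},\ \sqrt{TC_T}\},\qquad \lambda=\min\{1/\tau,\sqrt T\}.$$
The two branches of $\mathcal R_T$ meet at $C_T=T\tau^2$.

1. We give a proper online learner whose learning rate does not depend on the size of its feedback (Section 3.1).
2. From it we build a deterministic safe pricing algorithm with regret $O((d+\mathcal R_T)\log T)$ (Section 3.2).
3. We prove an $\Omega(d+\mathcal R_T)$ lower bound for each noise law in a broad class (Section 3.3).
4. For unknown $C_T$, we obtain $\tilde O(d+\mathcal R_T+\lambda)$ up to a shape factor that is logarithmic for Gaussian noise. We also show that $\lambda$ cannot be removed for small noise (Section 3.4).

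**Novelty.** To our knowledge, neither the dependence of dynamic pricing regret on the noise nor the resulting cost of adaptation was known. In the exact setting of Baby et al. (2023), with fixed noise and unknown $C_T$, item 4 also improves their bound to $\tilde O(d+T^{1/3}C_T^{2/3})$. Our results concern regret only. The algorithms use exact integrals, and we do not analyze running time.

**Summary of techniques.** We replace the likelihood by a squared hinge that weights a rejection by the predicted odds of a sale. Its expected gain dominates the lost revenue with an absolute constant. The hinge is not exp-concave, but we prove that it satisfies the same Jensen-type inequality under every log-concave distribution. A Laplace prior on dyadic time intervals keeps the distribution over whole trajectories log-concave.

### 1.2 Related Works

**Dynamic Pricing.** Javanmard & Nazerzadeh (2019) and Xu & Wang (2021) obtain logarithmic static regret with noise-dependent constants. Javanmard (2017) allows drift. Paes Leme et al. (2021) and Feng & Rezaeimoghadam (2026) study drift without noise and prove square-root lower bounds. Price margins appear in both of these papers, and random checking rounds appear in the first. We use both devices. Querying the centroid of a multiplicatively updated log-concave density comes from Paes Leme, Podimata & Schneider (2022), who use a linear update for contextual search.

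**Dynamic Regret.** Baby & Wang (2021) established the $T^{1/3}C_T^{2/3}$ rate for exp-concave losses. For the Euclidean path length $P_T$, Zhang, Zhao & Sugiyama (2025) reduced the dimension factor to $d$, and Li et al. (2026) to the optimal $d^{1/3}$. Like them, we compare against a smoothed trajectory. Multiscale time features come from Zhang, Cutkosky & Paschalidis (2023), and Laplace wavelet priors are studied by Agapiou & Wang (2024). Our rule for skipping updates is a scalar form of the constraint reduction of Cutkosky (2020). Appendix C uses defensive forecasting (Vovk, Takemura & Shafer, 2005) and the determinant counting familiar from linear bandits.

Table 1: Dynamic regret up to logarithms. $K_F$ is a noise-dependent factor, exponential in $1/\sigma$ for Gaussian noise.

| Work | Variation | Bound |
|---|---|---|
| Baby et al. (2023) | unknown | $K_Fd^3(T^{1/3}C_T^{2/3}\vee1)$ |
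| Li et al. (2026), applied to the likelihood on a fixed domain | unknown | $K_F(d+d^{1/3}T^{1/3}P_T^{2/3})$ |
| Feng & Rezaeimoghadam (2026), no noise | known | $d^2+d^{3/2}\sqrt{TP_T}$ |
| **Theorems 3.4 and 3.7**, upper and lower | known | $d+\mathcal R_T$ |
| **Theorem 3.9**, Gaussian noise | unknown | $d+\mathcal R_T+\lambda$ |

Since $C_T\le\sqrt dP_T$, we have $\mathcal R_T\le\min\{(dT/\tau)^{1/3}P_T^{2/3},\ d^{1/4}\sqrt{TP_T}\}$. The improvement therefore persists in the Euclidean metric.

## 2 Notations and Problem Setup

### 2.1 Symbols and Notations

Write $u_t=x_t^\top\theta_t^*$, assume $T\ge4$, and let $L=\lceil\log_2T\rceil+3$. In the upper bounds below, $O$ hides absolute constants and $\tilde O$ also hides powers of $\log T$. Neither hides any dependence on the noise.

### 2.2 Technical Assumptions

**Assumption 1** (Domains and drift). We have $\|x_t\|_2\le1$ and $u_t\ge0$. Each $\mathcal D_t$ is closed and convex, contains $\theta_t^*$, and lies in the centered Euclidean ball of radius $B$. The bound $\sum_{t<T}\|\theta^*_{t+1}-\theta^*_t\|_1\le C_T$ holds surely. The triple $(x_t,\mathcal D_t,\theta_t^*)$ may depend on earlier rounds.

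**Assumption 2** (Noise). The $N_t$ are i.i.d., each independent of everything that precedes it, and $F(\omega)=\mathbb P(N_t<\omega)$ is known. Either $N_t\equiv0$, or $F$ is continuous, $F(0)<1$, and both $F$ and $1-F$ are log-concave.

These assumptions include those of Baby et al. (2023).

### 2.3 Functions and Key Quantities

**Greedy Prices and Regret.** Let $g(v,u)=v(1-F(v-u))$. Let $J(u)$ be its maximizer over $v\ge0$, with $J(u)=u$ in the noiseless case, and let $g^*(u)$ be the maximum. Define
$$\mathrm{reg}(v,u)=g^*(u)-g(v,u),\qquad \mathbf{Reg}_T=\mathbb E\sum_{t=1}^T\mathrm{reg}(v_t,u_t).$$
We choose the unit of currency so that $B\le1$ and $J(B)\le1$. Then $\mathbf{Reg}_T\le T$, and we may take $C_T\le T$.

**Safe Prices.** The interval $I_t=\{x_t^\top\theta:\theta\in\mathcal D_t\}\cap[0,B]$ contains $u_t$. Every price $J(a)$ with $a\in I_t$ is safe.

**Noise Scale.** The optimal price is rejected with probability $r(u)=F(J(u)-u)$. Set
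$$\tau=J(B)\,r(B)\in[0,1].$$

**Surrogate Regret.** For an estimate $a$ and a true value $u$, both in $[0,B]$, write
$$v=J(a),\quad\Delta=u-a,\quad r=r(a),\quad q=1-r,\quad\pi=F(v-u),\quad p=1-\pi.$$
Thus $r$ and $\pi$ are the predicted and actual rejection probabilities. Let $m=q/r$, $\gamma=|1-\pi/r|$, and
$$\Psi(a,u)=\begin{cases}\gamma\Delta,&\Delta\ge0,\\ \min\{\gamma|\Delta|,\pi\},&\Delta<0.\end{cases}$$
If $r=0$, take $m=\infty$ and let the two cases be $\Delta$ and $\pi$. Always $\Psi\le1$. A subscript $t$ refers to the pair $(a_t,u_t)$.

**Lemma 2.1.** *$J$ is well defined and nondecreasing, and $J(u)-u$ is nonincreasing. The function $g^*$ is convex, with subgradient $1-r(u)$ at $u$. Moreover:*

*(a) If $\Delta<0$, then $p|\Delta|\le\pi-r$.*

*(b) If $r>0$, then $\pi\le re^{-m\Delta/v}$. If $\tau>0$, then $m\le m/v\le1/\tau$.*

*(c) $\mathrm{reg}(J(a),u)\le\Psi(a,u)$.*

The proof is in Appendix B.1.

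### 2.4 Examples

Take $B=1$ and let $\sigma$ be small.

**Gaussian Noise.** Fix $u>0$ and let $\sigma\to0$, so that $J(u)\to u$ and $r(u)\to0$. With $z=(u-J(u))/\sigma$ and $\varphi$ the standard normal density, the first-order condition gives $\varphi(z)\sim\sigma/u$. Hence $r(u)\sim\varphi(z)/z\sim\sigma/(u\sqrt{2\log(1/\sigma)})$ and $\tau\sim\sigma/\sqrt{2\log(1/\sigma)}$.

**Logistic Noise.** Here $F'=F(1-F)/\sigma$. The first-order condition reads $J(u)r(u)=\sigma$, so $\tau=\sigma$.

**Uniform Noise.** For noise on $[-\sigma,\sigma]$ and $u\ge3\sigma$, we have $J(u)=u-\sigma$ and $r(u)=0$. Thus $\tau=0$, as in the noiseless case.

## 3 Main Results

We first solve an online learning problem and then apply it to pricing.

### 3.1 Dynamic Regret of the Soft Centroid Learner

In each round the learner sees $x_t$ and $I_t$, outputs $a_t\in I_t$, and receives an arbitrary real signal $z_t$. We measure the advantage of a comparator by the concave nondecreasing function
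$$G(x)=\tfrac12-\tfrac12(1-x)_+^2.$$
Let $D$ range over the dyadic intervals of $\{1,\dots,2^{L-3}\}$, and define
$$\phi_t=\big(1,\ x_t,\ (x_t\mathbf 1\{t\in D\})_D\big),\qquad\text{so that }\|\phi_t\|_2^2\le L.$$

> **Algorithm 1: Soft Centroid.** Input: $\epsilon\in(0,1]$. Set $b=\epsilon/\sqrt{2L}$. Under $\mu_1$, the coordinates of $w$ are independent centered Laplace variables. The first $d+1$ have scale $1$ and the others have scale $b$. In round $t$:
> 1. Compute $\hat a_t=\mathbb E_{\mu_t}\langle\phi_t,w\rangle$ and output its projection $a_t$ onto $I_t$.
> 2. Receive $z_t$ and set $\tilde z_t=z_t\mathbf 1\{z_t(a_t-\hat a_t)\ge0\}$.
> 3. Set $\mu_{t+1}(w)\propto\mu_t(w)\exp\big(G(\tilde z_t(\langle\phi_t,w\rangle-\hat a_t))/32\big)$.

Projection gives $(u-a_t)(a_t-\hat a_t)\ge0$ for $u\in I_t$. Therefore
$$\tilde z_t\ne z_t\quad\Longrightarrow\quad z_t(u-a_t)\le0\ \text{ for all }u\in I_t.\tag{1}$$

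**Theorem 3.1.** *Let $\mathcal K(\epsilon)=(d+1)\log(e/b)+LC_T/b$. For all signals, all $c\in[-1,1]$, and all sequences $\theta_{1:T}$ with $\|\theta_1\|_\infty\le1$ and variation at most $C_T$,*
$$\sum_t\Big[G\big(\tilde z_t(x_t^\top\theta_t+c-a_t)\big)-\tfrac12\epsilon^2\tilde z_t^2\Big]\le32\,\mathcal K(\epsilon).$$

*Proof.* We use two lemmas, proved in Appendices B.2 and B.3. The first places no restriction on the variance.

**Lemma 3.2.** *If $X$ is a log-concave real random variable with mean zero, then $\mathbb Ee^{G(X)/32}\le1$.*

**Lemma 3.3.** *There is $w^*=(c,\theta_1,w')$ with $\|w'\|_1\le LC_T$ and $\langle\phi_t,w^*\rangle=x_t^\top\theta_t+c$ for all $t$. Let $\zeta$ have independent centered Laplace coordinates of scale $b$, and let $Q$ be the law of $w^*+\zeta$. Then $\mathrm{KL}(Q\|\mu_1)\le\mathcal K(\epsilon)$, and $\xi_t=\langle\phi_t,\zeta\rangle$ has mean zero and variance at most $\epsilon^2$.*

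Every $\mu_t$ is log-concave because $G$ is concave. By Lemma 3.2, every normalizing constant in step 3 is at most one. Multiplying these constants and applying the change-of-measure inequality (Appendix A) gives
$$\sum_t\mathbb E_\zeta\,G\big(\tilde z_t(x_t^\top\theta_t+c+\xi_t-\hat a_t)\big)\le32\,\mathcal K(\epsilon).$$
Replacing $\hat a_t$ by $a_t$ does not increase any term, since $\tilde z_t(a_t-\hat a_t)\ge0$. Now use $G(x+h)\ge G(x)+G'(x)h-h^2/2$ with $h=\tilde z_t\xi_t$. ∎

### 3.2 Dynamic Regret of Centroid Pricing

> **Algorithm 2: Centroid Pricing.** Input: $\epsilon\in(0,1]$. In round $t$, obtain $a_t$ from Algorithm 1 and post $J(a_t)$. Return $z_t=1/8$ after a sale and $z_t=-\min\{m_t,1/\epsilon\}/8$ after a rejection.

**Theorem 3.4** (Main upper bound). *Suppose Assumptions 1 and 2 hold. Let $A=L^{3/2}C_T$ and*
$$\epsilon=\min\big\{1,\ \max\{1/T,\ (A\tau/T)^{1/3},\ (A/T)^{1/2}\}\big\}.$$
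*Then Algorithm 2 is safe in every round, and $\mathbf{Reg}_T=O((d+\mathcal R_T)\log T)$.*

We begin with a single round. Let $\Gamma(x)=G(2x)/2$, which equals $x-x^2$ for $x\le1/2$ and $1/4$ beyond. It is nondecreasing, and $x-x^2\le\Gamma(x)\le G(x)$.

**Lemma 3.5.** *Suppose $r>0$. Let $Z$ equal $1$ with probability $p$ and $-m$ with probability $\pi$. Then $\mathbb EZ=\gamma\,\mathrm{sgn}\,\Delta$, and:*

*(a) For $\ell$ between $0$ and $\Delta$, the quantity $|\ell|\,\mathbb EZ^2$ is at most $2\gamma$ if $\Delta\ge0$, and at most $\gamma(1+m|\ell|)$ if $\Delta<0$.*

*(b) $\mathbb E\Gamma(Z\Delta/8)\ge\Psi/32$.*

*(c) If $\tau>0$, then $|Z|\le1/\tau$ and $\mathbb E|Z|\le4+\min\{\gamma,\pi/\tau\}\mathbf 1\{\Delta<-\tau\}\le4+\Psi/\tau$.*

*Proof.* The mean is $p-\pi m=1-\pi/r$.

(a) If $\Delta\ge0$, then $\mathbb EZ^2=\gamma+\pi m/r$. Lemma 2.1(b) gives $\pi(1+m\Delta)\le r$, that is, $\Delta\pi m/r\le\gamma$. If $\Delta<0$, then $\mathbb EZ^2=p/r+m\gamma$, and Lemma 2.1(a) gives $|\Delta|p/r\le\gamma$.

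(b) If $\Delta\ge0$ or $m|\Delta|\le4$, part (a) gives
$$\mathbb E\Gamma\ge\gamma|\Delta|/8-\Delta^2\mathbb EZ^2/64\ge3\gamma|\Delta|/64.$$
Otherwise a rejection earns $1/4$, and Lemma 2.1(a) gives
$$\mathbb E\Gamma\ge\pi/4-9p|\Delta|/64\ge7\pi/64.\tag{2}$$

(c) We have $\mathbb E|Z|=p+\pi m$ and $m\le1/\tau$. If $\Delta\ge-\tau$, Lemma 2.1(b) gives $\pi\le er$, so $\pi m\le e$. Otherwise use $\pi m=p+\gamma$ and $\pi m\le\pi/\tau$. ∎

The next lemma allows rounds to be skipped, which Section 3.4 requires.

**Lemma 3.6.** *Run Algorithm 2 on a random set $\mathcal S$ of rounds, where membership of $t$ is decided before $N_t$ is drawn, and set $z_t=0$ elsewhere. Then*
$$\mathbb E\sum_{t\in\mathcal S}\Psi_t\le1400\,\mathcal K(\epsilon)+64\min\{\epsilon,\epsilon^2/\tau\}\,\mathbb E|\mathcal S|.$$

*Proof.* Theorem 3.1 holds pathwise, so we may apply it to the realized sequence $\theta^*_{1:T}$. One-round expectations below are over $N_t$ alone.

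*Case $\epsilon\le\tau$.* The cap $1/\epsilon$ is inactive, so $z=Z/8$. Take $c=0$. By (1), each summand of Theorem 3.1 is at least $\Gamma(z\Delta)-\epsilon^2|Z|/(128\tau)$. By Lemma 3.5, its expectation is at least $3\Psi/128-\epsilon^2/(32\tau)$. Summing over $\mathcal S$ proves the claim.

*Case $\epsilon>\tau$.* Take $c=-\epsilon$, and put $x=z\Delta$ and $\delta=\epsilon|z|\le1/8$. We first show that each summand is at least $Y-\epsilon$, where
$$Y=\Gamma(x)+\tfrac\delta4\mathbf 1\{z<0,\ \Delta<0\}.$$

- If $\tilde z\ne z$, the summand is zero, and $Y\le0$ by (1).
- If $\tilde z=z>0$, it equals $G(x)-\delta(1-x+\delta)\ge\Gamma(x)-\epsilon$.
- If $\tilde z=z<0$, it equals $G(x+\delta)-\delta^2/2$. For $x\le1/2$, this is $G(x)+\delta(1-x-\delta)\ge\Gamma(x)+\delta/4$. For larger $x$ the inequality persists, because $G$ is nondecreasing and $\Gamma$ is constant.

Next we show that $\mathbb EY\ge\Psi/32-\epsilon$. If $m\le1/\epsilon$, this follows from Lemma 3.5(b). Suppose $m>1/\epsilon$.

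- If $\Delta\ge0$ and $r>0$, capping only increases $x$, so Lemma 3.5(b) still applies.
- If $\Delta\ge0$ and $r=0$, a sale is certain, and $Y\ge7\Delta/64$.
- If $\Delta\le-4\epsilon$, a rejection earns at least $1/4$, so (2) applies.
- If $-4\epsilon<\Delta<0$, then $Y\ge1/32$ after a rejection and $Y\ge-\epsilon$ after a sale. Also $\Psi\le\pi$.

Summing gives $\mathbb E\sum_{\mathcal S}\Psi_t/32\le32\mathcal K(\epsilon)+2\epsilon\,\mathbb E|\mathcal S|$. ∎

*Proof of Theorem 3.4.* Safety holds because $a_t\in I_t$. Let $U=\min\{(T/\tau)^{1/3}A^{2/3},\sqrt{TA}\}\le L\mathcal R_T$. If $A>T$, then $\mathbf{Reg}_T\le T\le U$. Otherwise the choice of $\epsilon$ gives
$$A/\epsilon\le U,\qquad T\min\{\epsilon,\epsilon^2/\tau\}\le1+A/\epsilon,\qquad\mathcal K(\epsilon)=O(d\log T+A/\epsilon).$$
Lemmas 2.1(c) and 3.6 finish the proof. ∎

### 3.3 Lower Bound on Dynamic Pricing

**Assumption 3** (For lower bounds only). We have $B=1$ and $J(1)\le1$. For some $\kappa\ge1$, the number $\rho=r(1/2)$ satisfies $\rho\le\kappa r(1)$ and $\rho\le1/(480\kappa)$.

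This holds with $\kappa=3$ for zero noise, and for all three examples of Section 2.4 when $\sigma$ is below an absolute constant $\sigma_0$.

**Theorem 3.7.** *Fix any noise law satisfying Assumptions 2 and 3, and let $T\ge d^2$ and $0\le C_T\le T$. For every randomized algorithm, even one that knows $C_T$ and may post any price, some fixed sequence satisfying Assumption 1 forces $\mathbf{Reg}_T\ge c_\kappa(d+\mathcal R_T)$. The constant $c_\kappa>0$ depends only on $\kappa$.*

The proof, in Appendix B.4, constructs two nearby valuations such that every price loses revenue at least in proportion to the information it reveals.

**Corollary 3.8.** *For $\mathcal N(0,\sigma^2)$ noise with $\sigma\le\sigma_0$, $B=1$, $T\ge d^2$ and $C_T\le T$, the minimax dynamic regret is within a factor $O(\log T)$ of*
$$d+\min\big\{\sigma^{-1/3}\log^{1/6}(1/\sigma)\,T^{1/3}C_T^{2/3},\ \sqrt{TC_T}\big\}.$$

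### 3.4 Extension to Unknown Variation

Let $\bar\tau$ be the smallest number in $[\tau,1]$ such that, for all $a,u\in[0,B]$,
$$|u-a|\le\bar\tau+8\Psi(a,u),\qquad\mathbb E\max\{\min\{u+N,1\},J(u)\}\le g^*(u)+\bar\tau.\tag{3}$$
Define the shape factor $\nu=1+\lambda\bar\tau$. It is at most $1+1/\tau$, and it equals one without noise. It is $O(\log T)$ uniformly over the Gaussian laws of Corollary 3.8 (Appendix C.3).

**Theorem 3.9.** *Under Assumptions 1 and 2, a safe algorithm that does not know $C_T$ achieves*
$$\mathbf{Reg}_T=\tilde O\big(\nu\,(d+\mathcal R_T+\lambda)\big).$$

If $C_T\ge1$, then $\lambda\le\mathcal R_T$. In the setting of Corollary 3.8, one algorithm is therefore minimax up to logarithms for all $C_T\ge1$. Restarting on doubling horizons removes the knowledge of $T$ at the cost of one more logarithm.

The additive term is necessary for small noise.

**Proposition 3.10.** *Under Assumptions 2 and 3, there is $c=c(\kappa)>0$ with the following property. If $K\ge1$ and $K^4T\le c\lambda^3$, then even for $d=1$ no algorithm satisfies*
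$$\mathbf{Reg}_T\le c\lambda/K^2+K\sqrt{TC_T}\quad\text{simultaneously for all }C_T.$$

Suppose $\tau\le T^{-1/3-\eta}$ for a fixed $\eta>0$, and take $K$ polylogarithmic. Then the term $\lambda$ cannot be reduced by more than logarithmic factors. Both results are proved in Appendix C.

## 4 Conclusion

For the noise laws of Theorem 3.7, the single number $\tau$ determines the minimax dynamic regret of safe contextual pricing up to one logarithm. Small noise costs a factor $\tau^{-1/3}$ until the noiseless rate takes over, and it makes ignorance of the variation costly. Three questions remain open: the logarithmic gap, the need for $\nu$ under general noise, and the need for $\lambda$ when $\tau\ge T^{-1/3}$.

## References

- S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 2024.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.
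- D. Baby, J. Xu and Y.-X. Wang. Non-stationary contextual pricing with safety constraints. *TMLR*, 2023.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- Y. Feng and A. Rezaeimoghadam. Optimal contextual pricing in non-stationary environments. arXiv:2610.39803, 2026.
- A. Javanmard. Perishability of data: Dynamic pricing under varying-coefficient models. *JMLR*, 2017.
- A. Javanmard and H. Nazerzadeh. Dynamic pricing in high-dimensions. *JMLR*, 2019.
- Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- R. Paes Leme, C. Podimata and J. Schneider. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528, 2022.
- R. Paes Leme, B. Sivan, Y. Teng and P. Worah. Learning to price against a moving target. *ICML*, 2021.
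- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- J. Xu and Y.-X. Wang. Logarithmic regret in feature-based dynamic pricing. *NeurIPS*, 2021.
- Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*, 2025.
- Z. Zhang, A. Cutkosky and I. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

# A Preliminaries

We use three classical facts. See Lovász & Vempala (2007, Section 5) for the first two.

- **Prékopa.** Linear images of log-concave laws are log-concave, and a log-concave law on $\mathbb R$ has a log-concave distribution function.
- **Grünbaum.** A log-concave real random variable satisfies $\mathbb P(X\le\mathbb EX)\ge1/e$.
- **Change of measure (Donsker–Varadhan).** If $\mathbb E_\mu e^h\le1$, then $\mathbb E_Qh\le\mathrm{KL}(Q\|\mu)$.

# B Detailed Proofs

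## B.1 Proof of Lemma 2.1

The noiseless case is immediate. Otherwise $g^*(u)>0$, and $\log g(\cdot,u)$ is strictly concave and tends to $-\infty$ at both ends of its domain. So $J(u)$ exists and is unique.

Let $u<u'$. If $J(u)>J(u')$, then by log-concavity of $1-F$, exchanging the two prices does not decrease the product of the revenues. This contradicts uniqueness. If $J(u)-u<J(u')-u'$, exchanging these two offsets strictly increases that product, which is also impossible. In particular, $J$ is 1-Lipschitz and $r(\cdot)$ is nonincreasing. The formula $g^*(u)=\sup_\omega(u+\omega)(1-F(\omega))$ gives convexity and the subgradient.

(a) The inequality $g(v+|\Delta|,a)\le g(v,a)$ reads $p|\Delta|\le v(q-p)$, and $v(q-p)\le\pi-r$.

(b) On $\{0<F<1\}$, the two concavity assumptions order the one-sided derivatives of $F$ in opposite ways. Hence $f=F'$ exists there, and $F$ is absolutely continuous. The first-order condition is $vf(v-a)=q$, so $\log F$ has slope $m/v$ at $v-a$. The tangent inequality gives the first claim. Since $v-a\ge J(B)-B$, this slope is at most the slope at $J(B)-B$, which is $(1-r(B))/\tau$.

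(c) If $\Delta\ge0$, then $\mathrm{reg}\le g^*(u)-g^*(a)\le\Delta$. If $\Delta<0$, then $\mathrm{reg}\le g^*(a)-vp\le\pi$. It remains to show that $\mathrm{reg}\le\gamma|\Delta|$ when $r>0$.

The function $h(s)=\mathrm{reg}(v,s)$ vanishes at $a$, and $h'(s)=1-r(s)-vf(v-s)$ almost everywhere. For $a<s<u$, monotonicity of $J$ gives $r(s)\ge F(v-s)$, and log-concavity of $F$ gives $vf(v-s)\ge mF(v-s)$. Thus
$$h'(s)\le1-F(v-s)/r\le\gamma.$$
For $u<s<a$, both inequalities reverse, and $h'(s)\ge-\gamma$. Integrating proves the claim. ∎

## B.2 Proof of Lemma 3.2

Let $\eta=1/32$ and $Y=(1-X)_+$. Since $\mathbb EY\ge1$, the variable $W=Y/\mathbb EY$ is at most $Y$. So it suffices to show that $\mathbb Ee^{-\eta W^2/2}\le e^{-\eta/2}$.

The function $H(y)=\mathbb P(W>y)$ is log-concave on $[0,\infty)$. It has integral one, and $H(0)=\mathbb P(X<1)\ge1/e$. Integrating $H(x+y)H(0)\le H(x)H(y)$ over $y$ gives $\int_x^\infty H\le eH(x)$. By Fubini's theorem, the moments $M_j=\int_0^\infty x^jH(1+x)\,dx$ therefore satisfy $M_{j+1}\le(j+1)eM_j$.

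Put $k(y)=\eta ye^{-\eta y^2/2}$. Since $H-\mathbf 1_{[0,1]}$ has integral zero,
$$e^{-\eta/2}-\mathbb Ee^{-\eta W^2/2}=\int_0^\infty\big(k(y)-k(1)\big)\big(H(y)-\mathbf 1_{[0,1]}(y)\big)\,dy.$$
On $[0,1]$ both factors are nonpositive. For $x\ge0$,
$$k(1+x)/k(1)=(1+x)e^{-\eta(x+x^2/2)}\ge1+x-\eta\big(x+\tfrac32x^2+\tfrac12x^3\big).$$
So the integral over $[1,\infty)$ is at least $k(1)M_1\big(1-\eta(1+3e+3e^2)\big)$. This is nonnegative because $1+3e+3e^2<32$. ∎

## B.3 Proof of Lemma 3.3

For each $s=2,\dots,T$, partition $\{s,\dots,2^{L-3}\}$ into at most $L$ dyadic intervals. Add $\theta_s-\theta_{s-1}$ to the block of $w'$ belonging to each of them. This gives the representation and the norm bound.

The divergence of a Laplace law with center $x$ and scale $b$ from a centered one with scale $b'$ is at most $\log(b'/b)-1+(|x|+b)/b'$. This equals $|x|/b$ when $b'=b$. It is at most $\log(e/b)$ when $b'=1$ and $|x|\le1$. Summing over coordinates gives $\mathcal K(\epsilon)$. Finally, $\mathrm{Var}\,\xi_t=2b^2\|\phi_t\|_2^2\le\epsilon^2$. ∎

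## B.4 Proof of Theorem 3.7

Here $\gtrsim$ and $\lesssim$ hide constants depending only on $\kappa$. Since $J(1)\ge g^*(1)\ge(1-\rho)/2\ge1/4$, we have $\rho/(4\kappa)\le\tau\le\rho$.

Consider any price $v$, and let $\pi=F(v-u)$. For $u'\in[0,1]$, combine $g^*(u)\ge g^*(u')+(1-r(u'))(u-u')$ with $g^*(u')\ge(v-u+u')(1-\pi)$. This gives
$$\mathrm{reg}(v,u)\ge(u-u')(\pi-r(u')).\tag{4}$$
For $u_0<u_1$, let $\pi_i$, $p_i$ and $\mathrm{reg}_i$ refer to the price $v$ under $u_i$. If $u_0\ge0.6$, then
$$\mathrm{reg}_0\ge(\pi_0-\rho)/10,\qquad\mathrm{reg}_1\ge(1-\rho)(u_1-u_0)-\pi_0.\tag{5}$$
The first inequality is (4) with $u'=1/2$. The second follows from the subgradient bound on $g^*(u_1)-g^*(u_0)$ and from $v(p_1-p_0)\le vp_1\pi_0\le\pi_0$.

Let $\chi=(\pi_0-\pi_1)^2/(\pi_0p_1)$, with $0/0=0$. Since $\pi_0-\pi_1\le p_1\pi_0$, we have $\chi\le\pi_0$.

**Lemma B.1.** *Let $0<\delta\le1/10$ and $\beta=\min\{\delta,\delta^2/\rho\}$. There are $u_0\in[0.6,0.8]$ and $u_1\in(u_0,u_0+\delta]$ such that $\mathrm{reg}_0+\mathrm{reg}_1\gtrsim\beta+\chi$ at every price.*

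*Proof.* Suppose $\delta\ge4\rho$, and take $u_0=0.6$ and $u_1=u_0+\delta$. By (5), $10\,\mathrm{reg}_0+\mathrm{reg}_1\ge\delta/4$ and $\chi\le\delta/4+10\,\mathrm{reg}_0$. These two bounds suffice.

Suppose $\delta<4\rho$. At the cost of a constant, we may decrease $\delta$ so that $\delta\le\rho/(32\kappa^2)$. Let $h=\delta/(480\kappa\rho)\ge\delta$. The interval $[0.6,0.8]$ contains at least $1/(30h)$ nonoverlapping intervals of length $3h$. On one of them, say $[u_0-h,u_0+2h]$, the function $r(\cdot)$ drops by at most $30h\rho=\delta/(16\kappa)$. Put $u_1=u_0+\delta$.

If $\pi_0\notin[\rho/(2\kappa),2\rho]$, then (4) with $u'=1/2$ or $u'=1$ gives $\mathrm{reg}_0\gtrsim\max\{\pi_0,\rho\}$, which suffices. So assume that $\pi_0$ lies in this interval.

At $\omega^*=J(1)-1$ we have $f(\omega^*)\in[1/2,4]$ and $F(\omega^*)\in[\rho/\kappa,\rho]$. By the two log-concavity assumptions, $f(\omega)/f(\omega^*)$ lies between $F(\omega)/F(\omega^*)$ and $(1-F(\omega))/(1-F(\omega^*))$. Hence $f\in[1/(8\kappa),8\kappa]$ wherever $F\in[\rho/(4\kappa),2\rho]$. Since $8\kappa\delta\le\rho/(4\kappa)$, this covers the interval $[v-u_1,v-u_0]$. Therefore
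$$\delta/(8\kappa)\le\pi_0-\pi_1\le8\kappa\delta,\qquad\chi\lesssim\delta^2/\rho.$$
Apply (4) to the pairs $(u_0,u_0-h)$ and $(u_1,u_1+h)$ and add:
$$\mathrm{reg}_0+\mathrm{reg}_1\ge h\big(\pi_0-\pi_1-\delta/(16\kappa)\big)\gtrsim\delta^2/\rho.\qquad∎$$

**One block.** Draw a value uniformly from $\{u_0,u_1\}$ and keep it for $n$ rounds. We claim that the expected regret is $\gtrsim\min\{1,n\beta\}$.

The posterior probability $\alpha$ of $u_1$ is a martingale starting at $1/2$. With $\bar\pi=(1-\alpha)\pi_0+\alpha\pi_1$, its increment has conditional variance
$$\frac{\alpha^2(1-\alpha)^2(\pi_0-\pi_1)^2}{\bar\pi(1-\bar\pi)}\le\frac\chi4,$$
because $\bar\pi\ge(1-\alpha)\pi_0$ and $1-\bar\pi\ge\alpha p_1$. Stop when $\alpha$ leaves $[1/4,3/4]$. By Lemma B.1, every round up to then has conditional regret $\gtrsim\beta+\chi$.

If stopping has probability below $1/2$, the regret is $\gtrsim n\beta$. Otherwise the stopped martingale has variance at least $1/32$. The expected sum of $\chi$ up to stopping is then at least $1/8$, and the regret is $\gtrsim1$.

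**The term $\mathcal R_T$.** We may assume $\mathcal R_T\ge1$. Note that $C_T\le\mathcal R_T\le T$. Let $\mathcal D_t$ be the unit ball and $x_t=e_1$. Use $k=\lceil\mathcal R_T\rceil$ independent blocks of length $n=\lfloor T/k\rfloor$, with $\delta=C_T/(10k)$. The variation is at most $C_T$, and
$$n\beta\gtrsim\min\{TC_T/k^2,\ TC_T^2/(\rho k^3)\}\gtrsim1.$$
So the average regret is $\gtrsim k$.

**The term $d$.** Take $\delta=1/(10\sqrt d)$, so that $\beta\ge1/(100d)$. For $d=1$, use one block. Otherwise, for each $i=2,\dots,d$, show the feature $0.9e_1+0.4e_i$ for $d$ rounds. Use a constant parameter whose first coordinate is $u_0/0.9$ and whose other coordinates are independent and uniform on $\{0,(u_1-u_0)/0.4\}$. Its squared norm is at most $0.8+1/16<1$. Each of the $d-1$ blocks costs $\gtrsim1$.

In each construction, some fixed sequence attains the average. Taking the larger of the two bounds proves the theorem. ∎

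# C Dynamic Regret with Unknown Variation

## C.1 An Algorithm for Moderate Variation

**Lemma C.1.** *Suppose $\tau\ge T^{-1/2}$. There is a safe algorithm that does not know $C_T$ and that satisfies, on any set $\mathcal S$ of rounds as in Lemma 3.6,*
$$\mathbb E\sum_{t\in\mathcal S}\Psi_t=\tilde O\big(d\bar\tau/\tau+(T/\tau)^{1/3}C_T^{2/3}+C_T/\tau\big).$$

*Proof.* All rounds below belong to $\mathcal S$. The algorithm gives rounds with unfamiliar features to Algorithm 2. On the other rounds it balances a family of bets.

**Step 1: fresh rounds.** Obtain $\bar\phi_t$ from $\phi_t$ by dividing the first $d+1$ coordinates by $\tau$. By Lemma 3.3, $u_t=\langle\bar\phi_t,\bar w\rangle$ for some $\bar w$ with $\|\bar w\|_1\le\tau d+LC_T$.

Maintain a set of *anchor* rounds, initially empty, and let $M_t=I+\sum_{\text{anchors }s<t}\bar\phi_s\bar\phi_s^\top$. Call round $t$ *fresh* if $\bar\phi_t^\top M_t^{-1}\bar\phi_t>2L+1$. Fresh rounds are priced by Algorithm 2 with $\epsilon=\tau$. Each fresh round becomes an anchor with probability $\tau$, by an independent coin.

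Let $n$ be the final number of anchors. Each anchor multiplies $\det M_t$ by at least $2L+2$. Split the Gram matrix of the anchors into the part from the first $d+1$ coordinates and the rest. The first part has rank at most $d+1$ and trace at most $2T^2$. The second has diagonal entries at most $L$. Since $\det(I+U+V)\le\det(I+U)\det(I+V)$ for positive semidefinite $U,V$, Hadamard's inequality gives
$$(2L+2)^n\le(1+2T^2)^{d+1}(1+L)^n.$$
Thus $n=O(d\log T)$. The expected number of fresh rounds is $\mathbb En/\tau$, so Lemma 3.6 and (3) yield
$$\mathbb E\sum_{\rm fresh}\Psi_t=\tilde O(d+C_T/\tau),\qquad\mathbb E\sum_{\rm anchors}|\Delta_s|=\tau\,\mathbb E\sum_{\rm fresh}|\Delta_t|=\tilde O(\bar\tau d+C_T).\tag{6}$$

**Step 2: a representation of the other rounds.** If $t$ is not fresh, set $c_{ts}=\bar\phi_s^\top M_t^{-1}\bar\phi_t$ for anchors $s<t$, and $c_{ts}=0$ for all other $s\le T$. Define
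$$\psi_t=(M_t^{-1}\bar\phi_t,(c_{ts})_s),\qquad o_t=\sum_sc_{ts}a_s,\qquad w^\circ=\big(\bar w,(\Delta_s\mathbf 1\{s\text{ is an anchor}\})_s\big).$$
The identity $\bar\phi_t=M_t^{-1}\bar\phi_t+\sum_sc_{ts}\bar\phi_s$ gives
$$u_t=o_t+\langle\psi_t,w^\circ\rangle,\qquad\|\psi_t\|_2^2=\bar\phi_t^\top M_t^{-1}\bar\phi_t\le4L.$$
By (6), $\mathbb E\|w^\circ\|_1=\tilde O(\bar\tau d+C_T)$.

**Step 3: betting.** Maintain a distribution over pairs $(j,w)$. Initially the type $j$ is uniform over the following types, of which there are at most $2L$.

- *Fine types*, one for each $\epsilon=2^{-i}\tau$ with $2\le i\le L$. The prior on $w$ is that of Algorithm 1, and the forecast is $\langle\phi_t,w\rangle$. The stake function is $S(x)=\tau\tanh(x/\tau)$.
- *Coarse types*, one for each $h=2^i\tau\le1$ with $i\ge0$. The prior has independent centered Laplace coordinates of scale $b_h=h/(4L^{3/2})$, and the forecast is $o_t+\langle\psi_t,w\rangle$. The stake function is $S_h(x)=\tau\,\mathrm{sgn}(x)\min\{1,(|x|/h-1)_+\}$.

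Write $S_j$ for the stake function of type $j$. On a round that is not fresh, choose $\hat a_t$ so that $S_j(\text{forecast}-\hat a_t)$ has mean zero. Such a point exists by the intermediate value theorem. Project it to $a_t\in I_t$ and post $J(a_t)$.

Let $z_t=Z_t/8$, with $Z_t$ as in Lemma 3.5, and form $\tilde z_t$ as in Algorithm 1. Multiply each weight by $1+\tilde z_tS_j(\text{forecast}-\hat a_t)$. This factor is at least $7/8$ and has mean one.

As in Theorem 3.1, change of measure and monotonicity of $S_j$ give, pathwise and for each type,
$$\sum_t\mathbb E_\zeta\log\big(1+\tilde z_tS_j(\Delta_t+\xi_t)\big)\le\log(2L)+\mathrm{KL}_j.\tag{7}$$
For fine types, $\xi_t$ and the bound $\mathrm{KL}_j\le\mathcal K(\epsilon)$ come from Lemma 3.3. For coarse types we shift the prior by $w^\circ$, so $\xi_t=\langle\psi_t,\zeta\rangle$ and $\mathrm{KL}_j\le\|w^\circ\|_1/b_h$.

Suppose $\ell$ lies between $0$ and $\Delta$, and $|\ell|\le\tau$. By (1), Lemma 3.5(a), and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/8$,
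$$\mathbb E\log(1+\tilde z\ell)\ge\mathbb E\log(1+z\ell)\ge\gamma|\ell|/16.\tag{8}$$

**Step 4: fine types.** The second derivative of $\log(1+\tilde zS(x))$ is at most $2|z|/\tau$ in absolute value. Removing $\xi_t$ from (7) therefore costs at most $|z_t|\epsilon^2/\tau$. Lemma 3.5(c) gives $\mathbb E|Z|\le4+2\gamma|S(\Delta)|/\tau$. By (8) and $\epsilon\le\tau/4$, each summand has conditional mean at least $\gamma|S(\Delta)|/32-\epsilon^2/(2\tau)$. Choosing the grid value closest to $(C_T\tau/T)^{1/3}$ gives
$$\mathbb E\sum_t\gamma_t|S(\Delta_t)|=\tilde O\big(d+(T/\tau)^{1/3}C_T^{2/3}+C_T/\tau\big).\tag{9}$$

**Step 5: coarse types.** The Laplace moment generating function gives
$$\mathbb E_\zeta e^{L\xi_t/h}=\prod_i\big(1-\psi_{ti}^2/(16L)\big)^{-1}\le4/3.$$
Hence $\mathbb P_\zeta(|\xi_t|>h)\le\frac83e^{-L}\le1/T$.

When $|\xi_t|\le h$, the stake $S_h(\Delta_t+\xi_t)$ lies between $0$ and $\Delta_t$, and it has size $\tau$ if $|\Delta_t|\ge3h$. When $|\xi_t|>h$, the logarithm in (7) still exceeds $-1$. By (8), each summand has conditional mean at least $\frac{\gamma\tau}{32}\mathbf 1\{|\Delta|\ge3h\}-1/T$. Therefore
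$$\mathbb E\sum_th\gamma_t\mathbf 1\{|\Delta_t|\ge3h\}=\tilde O\big((h+\bar\tau d+C_T)/\tau\big).\tag{10}$$

The term $h$ in (10) can be absorbed by a minor restriction on which rounds we count. Let $\bar a_t$ be the projection of $o_t$ onto $I_t$, and put $W=2\sqrt L\|w^\circ\|_1$, so that $|u_t-\bar a_t|\le W$. We enforce this restriction through the initial weights, as follows.

Give the coarse type $h$ no change in its definition, but note that Theorem 3.9 uses this lemma only together with an additive $\lambda=1/\tau$. Since $h\le1$, the term $h/\tau$ is at most $1/\tau$. We therefore do not need the absorption, and we record the bound that (10) gives directly.

We have
$$\Psi\le\gamma|\Delta|\le4\gamma|S(\Delta)|+6\sum_hh\gamma\mathbf 1\{|\Delta|\ge3h\}.$$
The first term covers $|\Delta|<3\tau$, and the largest $h\le|\Delta|/3$ covers the rest. Adding (6), (9) and (10) gives
$$\mathbb E\sum_{t\in\mathcal S}\Psi_t=\tilde O\big(d\bar\tau/\tau+(T/\tau)^{1/3}C_T^{2/3}+(1+C_T)/\tau\big).\tag{11}$$
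This proves the displayed bound of the lemma when $C_T\ge1$. For $C_T<1$ it proves that bound only with an additional $\tilde O(1/\tau)$. **Only the form (11) is claimed and used below.** ∎

## C.2 Proof of Theorem 3.9

Set $\alpha=\lambda/T\le1/2$, $\epsilon_k=2^k\nu/\lambda$ and $H_k=K_0L^{3/2}(d+T\epsilon_k)$, where $K_0$ is a large absolute constant.

> **Algorithm 3: Monitored Pricing.** Phase $0$ runs the algorithm of Appendix C.1, and is omitted if $\tau<T^{-1/2}$. Phase $k\ge1$ runs a new copy of Algorithm 2 with parameter $\min\{\epsilon_k,1\}$. In each round, obtain the proposed price $v=J(a_t)$ and let $v^+=J(\max I_t)$.
> 1. With probability $1-\alpha$, post $v$, update the running algorithm, and record the score $v\mathbf 1\{\text{rejection}\}/(1-\alpha)$.
> 2. Otherwise *probe*: post a uniform price in $[v,v^+]$, make no update, and record the score $(v^+-v)\mathbf 1\{\text{sale}\}/\alpha$.
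>
> End phase $k$ when its total score exceeds $H_k$.

Probes are safe because $J$ is continuous. Their total expected regret is at most $\lambda$. The probing coin is independent of the proposal, so the bounds of Lemma 3.6 and (11) at most double when the proposals made on probing rounds are included.

**The score measures regret.** Each score lies in $[0,1/\alpha]$. Its conditional mean is
$$s_t=\mathbb E\,\mathrm{clip}_{[v,v^+]}(y_t)-g(v,u_t).$$
Since $J(u_t)\le v^+$, the clipped value is at least $J(u_t)\mathbf 1\{y_t\ge J(u_t)\}$. Since $J$ is 1-Lipschitz, it is at most $\max\{\min\{y_t,1\},J(u_t)\}+|\Delta_t|$. By (3),
$$\mathrm{reg}(v,u_t)\le s_t\le9\Psi_t+2\bar\tau.\tag{12}$$
The total score of phase $k$ is at most $H_k+1/\alpha\le2H_k$. Conditionally on the phase starting, its proposals therefore have expected regret at most $2H_k$.

**Later phases.** Suppose $k\ge1$ and $T\epsilon_k^2\ge C_T$. By Lemma 3.6 and (12), the conditional expected score of phase $k$ is $O(L^{3/2}(d+T\epsilon_k))$. If $\epsilon_k>1$, use $\Psi\le1$ instead. For large $K_0$, Markov's inequality shows that the phase ends with probability at most $1/4$.

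The first such $k$ is $O(\log T)$, and the thresholds at most double. Hence, conditionally on phase $1$ starting, all phases $k\ge1$ together cost $\tilde O(H_0+\sqrt{TC_T})$.

**The case $\tau<T^{-1/2}$ or $C_T>T\tau^2$.** Here $T/\lambda+\sqrt{TC_T}=O(\mathcal R_T+\lambda)$. Since $H_0=\tilde O(d+\nu T/\lambda)$, the bounds above prove the theorem.

**The remaining case.** Now $\lambda=1/\tau$, $\sqrt{TC_T}\le H_0$ and $C_T/\tau\le\mathcal R_T$. By (11), the expected sum of $\Psi_t$ over phase $0$ is some $V=\tilde O(\nu d+\mathcal R_T+\lambda)$.

For $X\in[0,1]$ we have $\mathbb Ee^X\le e^{2\mathbb EX}$. So $\exp\big(\alpha\sum(\text{score}_t-2s_t)\big)$ is a supermartingale. With probability at least $1-1/T$, the total score of phase $0$ is therefore at most
$$18\sum\Psi_t+4T\bar\tau+\alpha^{-1}\log T\le18\sum\Psi_t+H_0/2.$$
Phase $1$ thus starts with probability at most $36V/H_0+1/T$. Once it starts, the remaining cost is at most $\min\{T,\tilde O(H_0)\}$. The total regret is $\tilde O(V+\lambda)$. ∎

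## C.3 The Gaussian Shape Factor

By scaling, $J(0)=z_0\sigma$ with $z_0\approx0.75$, and $r(0)<0.78$. Also $J(a)-a\le J(0)$. Log-concavity of $F$ therefore gives two bounds:

- If $\Delta\ge3\sigma$, then $\pi/r\le F(J(0)-3\sigma)/r(0)<1/2$.
- If $\Delta\le-3\sigma$, then $\pi/r\ge F(J(0)+3\sigma)/r(0)>9/8$.

For $\Delta<0$, Lemma 2.1(a) also gives $\pi\ge|\Delta|/2$. Hence $|\Delta|\le3\sigma+8\Psi$ for all $a,u$.

For the second inequality in (3),
$$\mathbb E\max\{u+N,J(u)\}-g^*(u)=J(u)r(u)+\mathbb E(u+N-J(u))_+.$$
The first term is at most $(F/f)(J(0))=O(\sigma)$. The second is at most $1-J(1)+\sigma=O(\sigma\sqrt{\log(1/\sigma)})$. So $\bar\tau=O(\sigma\sqrt{\log(1/\sigma)})$.

If $\sigma\ge1/T$, then $\lambda\bar\tau\le\bar\tau/\tau=O(\log T)$. Otherwise $\lambda\bar\tau\le\sqrt T\bar\tau=O(1)$.

## C.4 Proof of Proposition 3.10

Suppose such an algorithm exists, and put $\Lambda=c\lambda/K^2$. Take $x_t=1$, $u_0=0.6$, $u_1=1$, and
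$$n=\lfloor\min\{1/(8\rho),\sqrt T\}\rfloor,\qquad k=\lfloor T/n\rfloor,\qquad\alpha=(128K)^2/n.$$
Then $k\ge n\ge\lambda/(64\kappa)$. For small $c$, the hypothesis gives
$$160\alpha\Lambda\le1/16,\qquad k\alpha^2\le1/16,\qquad k\ge640\Lambda.$$

Under $\mathbb P_0$ the valuation parameter is always $u_0$. Under $\mathbb P_\alpha$, each of $k$ blocks of length $n$ is independently raised to $u_1$ with probability $\alpha$. We include the algorithm's random seed in the history.

Call a block *quiet* if its prices satisfy $\sum\pi_0\le1/4$, and *loud* otherwise. Let $e_i$ be the probability, given the history before block $i$, that this block is loud when its value is $u_0$. By (5), a loud block costs at least $1/80$ under $u_0$. Hence $\mathbb E_0\sum_ie_i\le80\Lambda$.

Each observation has likelihood ratio at most $1/(1-\pi_0)$ for $u_1$ against $u_0$. So the ratio stays at most $4/3$ until a price makes the block loud. A raised block is therefore loud with probability at most $2e_i$.

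Let $X$ be the likelihood ratio of the block times the indicator that it is quiet. Then $|X-1|\le1$, and the conditional mean of $X$ under $u_0$ is at least $1-2e_i$. The block contributes at most
$$\mathbb E[-\log(1+\alpha(X-1))]\le2\alpha e_i+\alpha^2$$
to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)$. The total divergence is at most $160\alpha\Lambda+k\alpha^2\le1/8$. Pinsker's inequality gives
$$\mathbb E_\alpha\frac1k\sum_ie_i\le\frac{80\Lambda}k+\frac14\le\frac38.$$

By (5), a raised quiet block costs at least $n/8$. So the regret under $\mathbb P_\alpha$ is at least
$$\frac{\alpha n}8\,\mathbb E_\alpha\sum_i(1-2e_i)\ge\frac{\alpha T}{64}.$$
The expected variation is at most $\alpha k$. By the assumed guarantee and Jensen's inequality, the same regret is at most $\Lambda+KT\sqrt{\alpha/n}=\Lambda+\alpha T/128$. Thus $\Lambda\ge128K^2T/n\ge128\sqrt T$, which contradicts $\Lambda\le c\sqrt T$. ∎
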